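\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ent}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\renewcommand{\lg}{\log_2}

\title{Entropic Sampling of Words with Prescribed Letter Counts:\\ a Simpler Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the words of length $n$ in which the letters $0,\dots,r$ occur prescribed positive numbers of times, and let $\Ent$ be the binary logarithm of their number.
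Bodini and Durand proved that one of them can be drawn exactly uniformly with, on average, $\big(1+O(1/\log n)\big)\Ent$ fair bits and $O\big(n\log^2(r+1)+r\sqrt n\big)$ bit operations, in a bit-RAM where accessing a bit of memory has unit cost.
We give a simpler proof, in the same model, by means of a different sampler.
It draws independent letters at slightly too low frequencies, leaving blanks, and then fills the blanks with the letters that are missing.
The independent letters are produced in blocks by a recycling step whose multiplications are read in a table, and the random bits are counted by the chain rule for entropy.
The proof also gives better bounds: on average, at most $\big(1+O(n^{-1/15})\big)\Ent+2r$ fair bits, where $2r\le4\Ent/\lg n$, and $O\big(n\log(r+1)+r\sqrt n\big)$ bit operations, with absolute constants.
\end{abstract}

\section{Introduction}\label{sec:intro}

Fix $r\ge1$ and a vector $k=(k_0,\dots,k_r)$ of positive integers with sum $n$.
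Let $\W(k)$ be the set of rearrangements of the word $0^{k_0}1^{k_1}\cdots r^{k_r}$, and put
\[
\Ent=\lg|\W(k)|=\lg\frac{n!}{k_0!\cdots k_r!}.
\]
The task is to turn fair random bits into an exactly uniform element of $\W(k)$; the case $r=1$ is that of a random subset of given size.
On average, this cannot be done with fewer than $\Ent$ bits~\cite{KY}.
One would like to come close to this bound while spending little more time than it takes to write the word.
Time is counted in the \emph{bit-RAM} of Bodini and Durand~\cite{BD}, recalled in Section~\ref{sec:model}, where accessing a bit of memory has unit cost but arithmetic is paid for bit by bit.

Unranking a uniform integer~\cite{Cover,Lumbroso} wastes at most two random bits, but computes with very long integers.
The Fisher--Yates shuffle~\cite{Durstenfeld} needs only short integers, but pays for an ordering of equal letters that the output does not show; for subsets, ways of recovering this randomness are given in~\cite{BDbinary,Zhang}.
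Bodini and Durand~\cite[Thm.~2.4]{BD} reconciled the two costs.
For large $n$, their sampler uses on average $\big(1+O(1/\log n)\big)\Ent$ random bits and $O\big(n(1+\lg(r+1))^2+r\sqrt n\big)$ bit operations, and they have since applied it to context-free trees~\cite{BDtrees}.
Their proof, the only one that we know of, splits the word along a Huffman tree and uses three samplers for the resulting binary words, one of which has two decoders of its own.
We prove the following statement, which implies their bounds, with a simpler sampler and a shorter analysis.

\begin{theorem}[informal version of Theorem~\ref{thm:main}]\label{thm:intro}
For all $r\ge1$ and all positive counts, a uniform element of $\W(k)$ can be sampled in the bit-RAM with, on average, at most
\[
\big(1+O(n^{-1/15})\big)\Ent+2r\le\big(1+O(1/\log n)\big)\Ent
\]
random bits and $O\big(n\lg(r+1)+r\sqrt n\big)$ bit operations.
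The constants are absolute.
\end{theorem}

The sampler first draws a word of independent letters in which every frequent letter is slightly under-represented, the other positions being left blank.
It then shuffles the missing letters by insertions and copies them into the blanks.
The output is uniform by symmetry.
It also determines the first word up to a few positions, so the chain rule shows that little randomness is lost.
The running time rests on one observation: in the bit-RAM, a multiplication table of size $o(n)$ reduces the cost of a product of two $O(\log n)$-bit integers to $O(\log n)$.
We can therefore afford to draw a whole block of letters at once and to recycle almost all the unused randomness.
This works at every density, and it removes the need for the Huffman tree, the Knuth--Yao walk, the typical and atypical blocks, and the recycling of ranks in~\cite{BD}.

Most ingredients are known.
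Repairing a sample of independent letters goes back at least to Ahrens and Dieter~\cite{AD} (see also~\cite{Sanders}), and is the principle of \textsc{MergeShuffle}~\cite{BBHL}.
From~\cite{BD} we keep the use of blocks and tables, and the idea of paying for a few exact unrankings through the bound $r=O(\Ent/\log n)$; tilting the frequencies is suggested there as a way to improve the constants.
Storing unused randomness as a uniform integer is studied in~\cite{Mennucci,DS,SW}.
Closest to our block sampler is the algorithm of Draper, Harris and Saad~\cite{DHS}, which also rounds the probabilities, resets its state on a rare event, and loses $O(\log n)$ bits over $n$ samples.
What we add to that scheme is an implementation in $O(\log n)$ bit operations per block, using the guide tables of Chen and Asau~\cite{CA} and tabulation in the style of the ``Four Russians''~\cite{ADKF}.
We prove all that we need about recycling, and use no lemma of~\cite{BD}.

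Section~\ref{sec:sampler} presents the sampler and states the theorem, and Section~\ref{sec:model} fixes the model.
The two subroutines are analysed in Sections~\ref{sec:insert} and~\ref{sec:iid}, the theorem is proved in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} returns to two questions of~\cite{BD}.

\section{The sampler}\label{sec:sampler}

We assume that $k_0$ is the largest count; otherwise we exchange the names of two letters, and exchange them back in the output.
The letter $0$ will also serve as the blank.
We write $|w|_j$ for the number of occurrences of $j$ in a word $w$, and we use the notation $\W(c)$ also when some counts vanish.
Let
\[
\ell=\lceil\lg n\rceil,\qquad\tau=\lceil n^{1/14}\rceil,\qquad J=\{j\ge1:k_j>4\ell\tau^2\}.
\]
The letters of $J$ are \emph{frequent}, and the other non-zero letters are \emph{rare}.
Each frequent letter receives a margin $d_j=\lceil k_j/\tau\rceil\le k_j$, and we define a law $p$ on the alphabet by
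\[
p_j=\frac{k_j-d_j}n\quad(j\text{ frequent}),\qquad p_j=0\quad(j\text{ rare}),\qquad p_0=1-\sum_{j\in J}p_j.
\]

Algorithm~\ref{alg:main} uses two subroutines, whose costs are listed in Table~\ref{tab:costs}.
\textsc{Letters}$(p)$ returns a word of $n$ independent letters of law $p$, together with its letter counts.
\textsc{Insert}$(V,j,t)$ adds $t$ copies of $j$ to a word $V$, in such a way that a uniformly shuffled word remains uniformly shuffled.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
subroutine & expected fresh bits & expected bit operations\\
\midrule
\textsc{Insert}$(V,j,t)$ (Lemma~\ref{lem:insert}) & $\le\lg\binom{|V|+t}t+2$ & $O(t^3\log^3n)$\\[2pt]
\textsc{Letters}$(p)$ (Theorem~\ref{thm:iid}) & $\le nH(p)+O(\log n)$ & $O\big(n\lg(r+1)+r\sqrt n\big)$\\
\bottomrule
\end{tabular}
\caption{The two subroutines; $H$ denotes Shannon entropy, in bits.}\label{tab:costs}
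\end{table}

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{\textsc{DrawAndFill}$(k_0,\dots,k_r)$}\label{alg:main}
$X\leftarrow$ \textsc{Letters}$(p)$ if $J\ne\emptyset$, and $X\leftarrow0^n$ otherwise\;
$Y\leftarrow0^n$ if $|X|_j>k_j$ for some $j\in J$ (an \emph{overflow}), and $Y\leftarrow X$ otherwise\;
$c_0\leftarrow k_0$; $c_j\leftarrow k_j-|Y|_j$ for $1\le j\le r$; $V\leftarrow0^{c_0}$\;
\lFor{each rare letter $j$}{\textsc{Insert}$(V,j,c_j)$}
\lFor{each frequent letter $j$}{call \textsc{Insert}$(V,j,1)$ exactly $c_j$ times}
\Return{the word $W$ obtained by replacing the zeros of $Y$, in order, by the letters of $V$}\;
\end{algorithm}

At the last line, $V$ has $\sum_jc_j=|Y|_0$ letters, so that $W$ is well defined and lies in $\W(k)$.

\begin{example}
Let $k=(4,3,1)$, and pretend that $1$ is frequent and $2$ is rare.
If $X=01000010$, there is no overflow and $c=(4,1,1)$.
If the insertions produce $V=020100$, the output is $W=01201010$.
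\end{example}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds, in the bit-RAM, for all $r\ge1$ and all positive integers $k_0,\dots,k_r$ with sum $n$.
\begin{enumerate}[label=(\roman*)]
\item Algorithm~\ref{alg:main} halts almost surely, and its output is uniform on $\W(k)$.
\item The number $F$ of fresh bits that it reads satisfies
\[
\Ent\le\E F\le\big(1+Cn^{-1/15}\big)\Ent+2r\qquad\text{and}\qquad\E F\le\big(1+C/\lg n\big)\Ent.
\]
\item Its expected number of bit operations, precomputation included, is at most $C\big(n\lg(r+1)+r\sqrt n\big)$.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:main} thus has every property that \cite[Thm.~2.4]{BD} establishes for the sampler of that paper.
The case $r=1$ reads as follows.

\begin{corollary}
For $1\le k\le n-1$, a uniform $k$-subset of an $n$-set can be sampled in the bit-RAM with, on average, $O(n)$ bit operations and at most $\big(1+Cn^{-1/15}\big)\lg\binom nk+2$ fresh bits.
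\end{corollary}

\section{Model and tools}\label{sec:model}

We write $[L]=\{0,\dots,L-1\}$.
All implied constants are absolute; note that $2\le r+1\le n$.

The machine is that of~\cite{BD}.
It has a memory of bits, initially zero, and a bounded number of integer registers.
One unit is charged for a fresh random bit, and one for an access to a memory bit whose address is in a register.
Copies, additions, subtractions and comparisons of $L$-bit integers cost $O(L)$.
A product or a Euclidean division with operands of $L$ and $L'$ bits costs $O(LL')$, and an increment or a decrement costs one plus the number of bits that it flips.
Computations of addresses are charged by the same rules.
Entries of arrays are padded to a power-of-two length, and a letter occupies $O(\lg(r+1))$ bits.
Our addresses will have $O(\log n)$ bits, which has three consequences.

\begin{enumerate}[label=(B\arabic*)]
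\item\label{B:access} Shifting, cutting or concatenating strings of $O(\log n)$ bits amounts to copying them, and costs $O(\log n)$.
So does an access to an array entry of $O(\log n)$ bits.
\item\label{B:scan} Incrementing a pointer $L$ times flips $O(L+\log n)$ bits.
Hence a bounded number of words of length at most $n$ can be read or written together, from left to right, at a cost of $O(n\lg(r+1))$.
\item\label{B:mult} After a precomputation of cost $O(n)$, a product of two integers of $O(\log n)$ bits costs $O(\log n)$.
Indeed, call \emph{digits} the integers of at most $\lceil\frac13\lg n\rceil$ bits, and tabulate the products of two digits, at a cost of $O(n^{2/3}\log^2n)$.
Each factor is cut into $O(1)$ digits, so that the product takes $O(1)$ look-ups, shifts and additions.
\end{enumerate}

Each procedure stops reading the random source at a stopping time, so the bits that follow are fair and independent of the past.
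We use three textbook facts.
An exact sampler for a random variable $Z$ reads at least $H(Z)$ bits on average~\cite{KY}.
A prefix-free binary encoding of $Z$ has expected length at least $H(Z)$~\cite[Ch.~5]{CT}.
Finally, if $Z$ is binomial with mean $\mu$ and $a>0$, Chernoff's bound~\cite[Thm.~2.1]{JLR} gives
\begin{equation}\label{eq:chernoff}
\Prob(Z\ge\mu+a)\le\exp\Big(-\frac{a^2}{2(\mu+a)}\Big).
\end{equation}

Isolated uniform integers are drawn with Lumbroso's Fast Dice Roller.

\begin{lemma}[\cite{Lumbroso}]\label{lem:uniform}
A uniform element of $[L]$ can be drawn with, on average, at most $\lg L+2$ fresh bits and $O(\log^2(L+1))$ bit operations.
\end{lemma}

\begin{proof}
Start from $(m,u)=(1,0)$.
While $m<L$, read a bit $z$ and set $(m,u)\leftarrow(2m,2u+z)$.
Then return $u$ if $u<L$; otherwise subtract $L$ from both $m$ and $u$, and resume reading.
At each stage, the bit strings on which the procedure is still running correspond one-to-one to the values $u\in[m]$.
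Hence the output is uniform, and an $(i+1)$-th bit is read with probability at most $\min(1,L2^{-i})$.
With $\theta=\lceil\lg L\rceil-\lg L\in[0,1]$, these bounds add up, over $i\ge0$, to $\lg L+\theta+2^{1-\theta}$, which is at most $\lg L+2$ by convexity.
As $m<2L$, each bit costs $O(\log(L+1))$ operations.
\end{proof}

\section{Missing letters: insertions by batches}\label{sec:insert}

Let $V$ be a word of length $L$, with positions numbered from $0$.
\textsc{Insert}$(V,j,t)$ draws a uniform $t$-subset $U=\{u_1<\dots<u_t\}$ of $[L+t]$.
Then, for $i=1,\dots,t$, it appends a letter $j$ to $V$ and swaps it with the letter at position $u_i$; this position exists, since $u_i\le L+i-1$.
For $t=1$, this is a step of the Fisher--Yates shuffle.

\begin{lemma}\label{lem:insert}
Let $t\ge1$ and $L+t\le n$.
If $V$ is uniform on $\W(c)$, the word produced by \textsc{Insert}$(V,j,t)$ is uniform on $\W(c')$, where $c'$ is $c$ with $c_j$ increased by $t$.
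On average, the call takes at most $\lg\binom{L+t}t+2$ fresh bits and $O(t^3\log^3n)$ bit operations.
\end{lemma}

\begin{proof}
The $i$-th swap does not touch $u_1,\dots,u_{i-1}$.
So the new letters end up on $U$, and the old ones occupy the other positions, in an order that depends only on $U$.
A word of $\W(c')$ therefore comes from exactly $\binom{c_j+t}t$ pairs $(V,U)$, one for each choice of $U$ among its occurrences of $j$.
This proves uniformity.

To obtain $U$, draw a uniform $\rho\in\big[\binom{L+t}t\big]$ by Lemma~\ref{lem:uniform}, and use the combinatorial number system~\cite[Sec.~7.2.1.3]{Knuth}: there is a unique $U$ with $\rho=\sum_i\binom{u_i}i$, and it is found by taking, for $i=t,\dots,1$, the largest $u_i$ with $\binom{u_i}i\le\rho$ and subtracting $\binom{u_i}i$ from $\rho$.
By binary search, this requires $O(t\log n)$ binomial coefficients.
Each is computed by $O(t)$ multiplications and divisions of an $O(t\log n)$-bit integer by an $O(\log n)$-bit one, at a cost of $O(t^2\log^2n)$.
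The total, $O(t^3\log^3n)$, also covers the draw of $\rho$ and the swaps.
\end{proof}

\section{Independent letters: blocks with recycling}\label{sec:iid}

In this section, $p$ is any law on $\{0,\dots,r\}$ whose probabilities are multiples of $1/n$.
Let $S$ be the least integer with $(r+1)^S\ge n^{1/3}$, and call \emph{blocks} the $K=(r+1)^S$ words of length $S$.
Then
\begin{equation}\label{eq:sizes}
S\ge\frac{\lg n}{3\lg(r+1)},\qquad K<(r+1)n^{1/3}\le n^{4/3},
\end{equation}
and a block occupies $O(\log n)$ bits.
Number the blocks by $x\in[K]$, and let $q_x$ be the probability of block $x$ when its letters are independent of law $p$, so that $H(q)=SH(p)$.
We round these probabilities down by setting
\[
M=2^{4\ell}\ge n^4,\qquad f_x=\lfloor Mq_x\rfloor,\qquad a_x=f_0+\dots+f_{x-1}\quad(0\le x\le K);
\]
thus $a_0=0$ and $M-K\le a_K\le M$.

\textsc{Letters}$(p)$ calls Algorithm~\ref{alg:block} exactly $\lceil n/S\rceil$ times, concatenates the blocks and keeps the first $n$ letters.
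Between the calls, the unused randomness is stored as an integer $u\in[m]$, starting from $(m,u)=(1,0)$.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{Drawing one block}\label{alg:block}
$b\leftarrow$ the least integer $b\ge0$ with $2^bm\ge M^2$; $z\leftarrow$ the integer formed by $b$ fresh bits\;
$(m,u)\leftarrow(2^bm,\,2^bu+z)$ \tcp*[r]{refill}
$m'\leftarrow\lfloor m/M\rfloor$; $v\leftarrow\lfloor u/M\rfloor$; $y\leftarrow u\bmod M$\;
\eIf{$v<m'$ and $y<a_K$}{
  $x\leftarrow$ the index with $a_x\le y<a_{x+1}$ \tcp*[r]{success}
  $(m,u)\leftarrow(m'f_x,\;vf_x+y-a_x)$\;
}{
  draw $x$ from fresh bits, with weights $q_x-m'f_x/m$ \tcp*[r]{failure}
  $(m,u)\leftarrow(1,0)$\;
}
\Return{block $x$}\;
\end{algorithm}

\begin{theorem}\label{thm:iid}
Let $1\le r<n$, and let $p$ be a law on $\{0,\dots,r\}$ whose probabilities are multiples of $1/n$.
Then \textsc{Letters}$(p)$ returns $n$ independent letters of law $p$.
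On average, it reads at most $nH(p)+O(\log n)$ fresh bits and takes $O\big(n\lg(r+1)+r\sqrt n\big)$ bit operations, including the computation of the letter counts.
\end{theorem}

\begin{proof}
We begin with the law of the output.
The \emph{history} before a call is the list of the earlier blocks, each marked as a success or a failure; it determines $m$.
We show by induction that $1\le m<2M^2$ and that, given the history, $u$ is uniform on $[m]$.
The refill preserves both properties and makes $m\ge M^2$.
Exactly $m'f_x$ values of $u$ then lead to a success with block $x$, namely those with $v\in[m']$ and $y-a_x\in[f_x]$, and the update maps them bijectively onto $[m'f_x]$.
As $m'f_x\le m$, both properties hold after a success, and they are trivial after a failure.

Given the history, a success with block $x$ thus has probability $\tilde q_x=m'f_x/m\le f_x/M\le q_x$, where $m$ is taken just after the refill.
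A failure has probability
\begin{equation}\label{eq:failure}
\varepsilon=\sum_x(q_x-\tilde q_x)=1-\frac{m'M}m\cdot\frac{a_K}M\le\frac1M+\frac KM\le2n^{-8/3},
\end{equation}
and it supplies exactly the missing mass $q_x-\tilde q_x$ to each block.
So each block has law $q$ given the history, and the letters are independent of law $p$.

Failures have a negligible cost.
Multiplied by $n^Sm$, the weights become integers of $O(\log^2n)$ bits.
We draw a uniform integer below their sum by Lemma~\ref{lem:uniform}, and locate it among their partial sums.
On average, this takes $O(K\log^4n)$ bit operations, and therefore no more fresh bits than that.
By~\eqref{eq:sizes} and~\eqref{eq:failure}, all the failures together contribute $O(n\cdot n^{-8/3}\cdot n^{4/3}\log^4n)=O(1)$ to each expected cost.

Next we count the bits of the refills.
The quantity $\lg m$ starts at $0$, gains $1$ for each of these bits, and stays below $\lg(2M^2)=O(\log n)$.
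It drops by $\lg(1/\tilde q_x)$ at a success with block $x$, and by $O(\log n)$ at a failure.
From $\ln s\le s-1$ we get, whenever $\tilde q_x>0$,
\[
\tilde q_x\lg\frac1{\tilde q_x}=\tilde q_x\lg\frac1{q_x}+\tilde q_x\lg\frac{q_x}{\tilde q_x}\le q_x\lg\frac1{q_x}+(q_x-\tilde q_x)\lg e.
\]
The expected drop in a call is therefore at most $H(q)+O(\varepsilon\log n)$.
Summing over the calls, the refills read on average at most $\lceil n/S\rceil H(q)+O(\log n)$ bits.
This is $nH(p)+O(\log n)$, because $H(q)=SH(p)\le\lg K$.

It remains to count the bit operations.
We tabulate the letters of each block and the integers $n^Sq_x$, $f_x$ and $a_x$.
To find $x$ from $y$, we use a guide table~\cite{CA}.
Cut $[M]$ into $G=2^{\lceil\lg K\rceil}$ intervals of equal length, and store for each interval the largest $x$ such that $a_x$ is at most its first element.
The search starts from the entry of the interval containing $y$, which is given by the leading bits of $y$, and increments $x$ while $a_{x+1}\le y$.
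Each increment passes a term of $a_1,\dots,a_K$ that lies in this interval.
Given the history and the event $v<m'$, the integer $y$ is uniform on $[M]$, so there are on average at most $K/G\le1$ increments.

Failures aside, a call now consists on average of $O(1)$ look-ups, shifts, comparisons, additions, subtractions and multiplications of $O(\log n)$-bit integers, and of reading $O(\log n)$ bits.
It costs $O(\log n)$ by~\ref{B:access} and~\ref{B:mult}, so that, by~\eqref{eq:sizes}, all the calls cost $O(n\lg(r+1))$.
Within the same bound we record how many times each block is returned.
The letter counts follow from these numbers by $KS$ additions, and by fewer than $S$ subtractions for the discarded letters.
This last step and the construction of the tables cost $O(K\log^4n)=O(r\sqrt n)$, plus $O(n)$ for~\ref{B:mult}.
\end{proof}

\section{Proof of the main theorem}\label{sec:proof}

Two lower bounds on $\Ent$ will absorb the error terms.

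\begin{lemma}\label{lem:entropy}
If the counts are positive and $k_0$ is the largest, then $\Ent\ge n-k_0$ and $\Ent\ge\frac r2\lg n$.
\end{lemma}

\begin{proof}
With $s_j=k_0+\dots+k_j$, we have $|\W(k)|=\prod_{j=1}^r\binom{s_j}{k_j}$.
Since $s_j\ge2k_j$, the $j$-th factor is at least $(s_j/k_j)^{k_j}\ge2^{k_j}$, which gives the first bound.
It is also at least $s_j\ge k_0+j$.
As $(k_0+j)(k_0+r+1-j)\ge k_0(r+1)\ge n$, we get $|\W(k)|^2\ge n^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We start with (i).
By Lemma~\ref{lem:insert}, given $X$, the final word $V$ is uniform on $\W(c)$.
Hence $W$ is then uniform among the $|\W(c)|$ words of $\W(k)$ that agree with $Y$ wherever $Y$ is non-zero.
The law of $Y$ is invariant under permutations of the positions, since the letters of $X$ are independent with a common law and an overflow depends only on their counts.
The law of $W$ is therefore invariant too.
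Permutations act transitively on $\W(k)$, so $W$ is uniform.

For the costs, we first bound the number $D=\sum_{j\in J}c_j$ of frequent letters inserted.
For $j\in J$, the count $|X|_j$ is binomial with mean $k_j-d_j$, and~\eqref{eq:chernoff} gives
\[
\Prob(|X|_j>k_j)\le e^{-d_j^2/(2k_j)}\le e^{-k_j/(2\tau^2)}\le e^{-2\ell}\le n^{-2}.
\]
So an overflow has probability at most $1/n$.
Without an overflow, $D$ equals $\sum_{j\in J}(k_j-|X|_j)$; with one, it exceeds this sum by at most $n$.
Put $d=\sum_{j\in J}d_j$.
Since $d_j\le2k_j/\tau$ for $j\in J$,
\begin{equation}\label{eq:D}
\E D\le d+1,\qquad d\le2(n-k_0)n^{-1/14}.
\end{equation}

We now prove (ii), whose lower bound holds for every exact sampler.
There are at most $r+D$ calls to \textsc{Insert}, and the product of their binomial coefficients $\binom{L+t}t$ telescopes to $|\W(c)|\prod_{j\in J}c_j!\le|\W(c)|\,n^D$.
By Lemma~\ref{lem:insert}, given $X$, they read on average at most
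\[
\lg|\W(c)|+2r+D(\lg n+2)
\]
bits.
If $J=\emptyset$, then $c=k$ and $D=0$, so that $\E F\le\Ent+2r$.
Otherwise $d\ge1$, and we add the bits read by \textsc{Letters}.
We have $nH(p)=H(X)$, and $\E\lg|\W(c)|=H(W\mid X)$ by the proof of (i).
Theorem~\ref{thm:iid}, \eqref{eq:D} and the chain rule then give
\begin{align*}
\E F&\le H(X)+H(W\mid X)+2r+O(d\log n)\\
&=\Ent+H(X\mid W)+2r+O(d\log n).
\end{align*}
To bound $H(X\mid W)$, replace the rare letters of $W$ by zeros.
Unless there is an overflow, the resulting word differs from $X$ at exactly $D$ positions; so it differs from $X$ at no more than $\E D+1\le d+2$ positions on average.
Given $W$, encode $X$ by listing these differences, each as a bit $1$ followed by a position and a letter on $\ell$ bits each, and by closing the list with a bit $0$.
This code is prefix-free, whence $H(X\mid W)\le(2\ell+1)(d+2)+1=O(d\log n)$.

In both cases, $\E F\le\Ent+2r+O(d\log n)$.
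By~\eqref{eq:D} and Lemma~\ref{lem:entropy}, we have $d\log n=O(n^{-1/15})\Ent$ and $2r\le4\Ent/\lg n$, and both upper bounds of (ii) follow.

Finally, we prove (iii).
Finding the largest count, computing $J$ and $p$, testing for an overflow and computing $c$ cost a fixed power of $\log n$ per letter of the alphabet, hence $O(r\sqrt n)$ in all.
The cost of \textsc{Letters} is given by Theorem~\ref{thm:iid}.
A rare letter has $c_j\le4\ell\tau^2=O(n^{1/7}\log n)$, so its insertion costs $O(n^{3/7}\log^6n)=O(\sqrt n)$ on average, by Lemma~\ref{lem:insert}.
The insertions of the frequent letters cost $O(\E D\,\log^3n)=O(n)$ on average, by~\eqref{eq:D}.
Writing $Y$ and $0^{c_0}$, filling the blanks and restoring the names of the letters are left-to-right scans, which cost $O(n\lg(r+1))$ by~\ref{B:scan}.
\end{proof}

\section{Concluding remarks}\label{sec:conclusion}

Bodini and Durand ask whether the relative excess $\E F/\Ent-1$ can be made $o(1/\log n)$ with $O(n)$ bit operations~\cite[Sec.~7]{BD}.
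For fixed $r$, Theorem~\ref{thm:main} bounds it by $O(n^{-1/15}+1/\Ent)$, so the answer is positive whenever $\Ent/\log n\to\infty$.
Some restriction on the counts is necessary.
For $k=(n-1,1)$ and $n=3\cdot2^a$, a run of an exact sampler that reads $F$ bits has probability $2^{-F}\le1/n$, so that $F\ge a+2=\Ent+\lg(4/3)$, while $\Ent=\lg n$.
The exponent $1/15$ was chosen for convenience.

They also ask whether the cost of assembling the word can be brought down to $O(n\lg(r+1))$ for growing alphabets.
Here the assembly is a scan, which has this cost, and the whole sampler meets the same bound when $r\le\sqrt n$.
We have not removed the term $r\sqrt n$, which pays for the tables and for the rare letters, and which dominates our bound for very large alphabets.

\end{document}
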